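# A GAUSS–NEWTON METHOD WITH THE OPTIMAL ORACLE CONSTANT FOR NONLINEAR INVERSE PROBLEMS WITH GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonlinear operator equations in Hilbert spaces with Gaussian noise. The derivative is assumed to be compact and Lipschitz continuous with constant $L$. The solution satisfies a Hölder source condition of order $\mu>1/2$, and its source element $w$ obeys $L\|w\|<1$. For polynomially decaying singular values we show that a Gauss–Newton method with blockwise shrinkage attains the minimax rates of the linearized problem, without knowledge of the smoothness and without a logarithmic factor. For white noise and singular values asymptotic to a power, its root mean square error is at most $(1-\kappa)^{-1}+o(1)$ times that of the best monotone spectral filter for the linearized problem, plus a remainder which is parametric up to logarithms. The number $\kappa\le L\|w\|$ measures the noncompact part of the curvature of the operator. For every $\kappa\in[0,1)$ there is an operator for which no estimator achieves a smaller constant. For weakly continuous, twice differentiable operators with injective derivative, $\kappa=0$.

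**Key words.** nonlinear statistical inverse problems, Gauss–Newton method, sharp oracle inequalities, adaptation, James–Stein shrinkage

**AMS subject classifications.** 65J15, 65J20, 62G05, 62C20

## 1. Introduction

The subject of this paper is the estimation of the solution $a^\dagger$ of an ill-posed equation

$$F(a)=u \tag{1.1}$$

from data contaminated by random noise. The nonlinear operator $F$ acts between real, separable, infinite-dimensional Hilbert spaces $\mathcal X$ and $\mathcal Y$. It is Fréchet differentiable near a closed ball $\mathcal B\ni a^\dagger$ with center $a_0$ and radius $R$.

For mildly ill-posed linear problems with white noise, data-driven estimators can asymptotically match the best monotone spectral filter (Cavalier and Tsybakov [8]). If $F$ is nonlinear and only Lipschitz continuity of $F'$ is available, the adaptive bounds known to us for this noise lose an unspecified constant and a logarithmic factor. We remove the logarithm and determine the constant.

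The data are

$$u^{\rm obs}=F(a^\dagger)+\delta\eta+\sigma\xi . \tag{1.2}$$

The levels $\delta,\sigma\ge0$ are known, $\eta$ is deterministic with $\|\eta\|\le1$, and $\xi$ is a centered Gaussian Hilbert space process with $\|\mathbf{Cov}_\xi\|\le1$. We put $\nu:=\delta+\sigma>0$ and $\ell:=\ln(1/\nu)$.

Let $T:=F'[a^\dagger]$ and $\theta:=a^\dagger-a_0$. Denote the singular values of $T$ by $s_1\ge s_2\ge\cdots$, its right singular vectors by $\varphi_j$, and put $N(t):=\#\{j:s_j>t\}$. Our standing assumptions are

$$F'[a]\text{ is compact},\quad \|F'[a]\|\le1,\quad \|F'[a]-F'[a']\|\le L\|a-a'\|\qquad(a,a'\in\mathcal B), \tag{1.3a}$$

$$\theta=(T^*T)^\mu\tilde w=T^*w,\qquad \mu>\tfrac12,\quad\|\tilde w\|\le\rho,\quad L\|w\|\le\kappa_0<1, \tag{1.3b}$$

$$N(t/2)+1\le2^\gamma\,(N(t)+1)\qquad(t>0). \tag{1.3c}$$

Here $L>0$ is known and $w\in\overline{\operatorname{ran}T}$. The bound $\|F'[a]\|\le1$ only fixes a scaling. The inequality $L\|w\|<1$ is the classical condition of Engl, Kunisch, and Neubauer [10]. Condition (1.3c) holds for some $\gamma$ if $s_j\asymp j^{-\beta}$ with any $\beta>0$.

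Our starting point is the work of Bauer, Hohage, and Munk [3] on Bakushinskiĭ's iteratively regularized Gauss–Newton method [2]. They assume that $\|w\|$ is sufficiently small and that a bound $\varphi_{\rm noi}$ on the propagated noise is known for all $F'[a]$. For Lepskiĭ's stopping rule, their Theorem 4.4 bounds the root mean square error by

$$C\min_k\Big(\|r_{\alpha_k}(T^*T)\theta\|+\delta\alpha_k^{-1/2}+(\ln\sigma^{-1})\,\sigma\varphi_{\rm noi}(\alpha_k)\Big),\qquad r_\alpha(\lambda)=\Big(\frac{\alpha}{\alpha+\lambda}\Big)^m. \tag{1.4}$$

They leave open whether adaptation without the logarithm is possible for mildly ill-posed problems.

Corollary 4.2 shows that it is, under (1.2) and (1.3). Our main result is more precise. Define the oracle risk of the linearized problem by

$$\mathcal R_\sigma:=\inf_{1\ge\lambda_1\ge\lambda_2\ge\cdots\ge0}\mathcal R_\sigma(\lambda),\qquad \mathcal R_\sigma(\lambda)^2:=\sum_j\Big((1-\lambda_j)^2\langle\theta,\varphi_j\rangle^2+\frac{\sigma^2\lambda_j^2}{s_j^2}\Big).$$

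The infimum covers spectral cut-off, iterated Tikhonov regularization, and Pinsker's filters, with all parameter values. With $Q_t:=1_{[0,t^2]}(T^*T)$, let

$$\kappa(t):=\sup_{a\in\mathcal B,\ 0<\|a-a^\dagger\|\le t}\frac{\|Q_t(F'[a]-T)^*w\|}{\|a-a^\dagger\|},\qquad\kappa:=\lim_{t\to0}\kappa(t). \tag{1.5}$$

The function $\kappa(\cdot)$ is nondecreasing and bounded by $L\|w\|$. If $\xi$ is white noise, $\delta=0$, and $j^\beta s_j$ has a finite positive limit, Theorem 4.4 gives an estimator $\hat a$ and an exponent $p$ such that

$$\big(\mathbf E\|\hat a-a^\dagger\|^2\big)^{1/2}\le\frac{1+o(1)}{1-\kappa}\,\mathcal R_\sigma+\sigma\ell^p,\qquad\sigma\to0. \tag{1.6}$$

Theorem 5.2 shows that no smaller function of $\kappa$ can replace $(1-\kappa)^{-1}$. Thus nonlinearity has a price at first order, and its worst case is known exactly.

Several related results should be mentioned. For linear problems, see [7, 14] in addition to [8]. Newton-type methods have been analyzed under a Lipschitz condition for deterministic errors [12, 13] and for estimated operators [9], and under a tangential cone condition for Poisson data [11]. Rates for Tikhonov regularization with random design are given in [18]. Loubes and Ludeña [15] obtain adaptive rates under the structural condition $F(a)-F(a')=TR(a,a')(a-a')$ with $R(a,a')$ close to the identity. Adaptive rates for particular differential equations are derived in [19, 20]. We know of no earlier determination of the constant under a Lipschitz condition.

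Our method has two phases. The first uses Gauss–Newton steps with an unsquared residual, as in Nesterov [16] and in the exact penalization of Burger and Osher [6]. The second applies to each linearized equation a smoothly windowed form of the penalized blockwise Stein rule of [8]. The comparison of blockwise with monotone weights also follows [8]. The constant in (1.6) arises because the error of James–Stein shrinkage is a nonexpansive function of the signal.

The iterates depend on the noise, so a deviation inequality for fixed $a$, such as [3, (2.8c)], cannot simply be evaluated at an iterate. We treat this dependence by Gaussian conditioning, in the spirit of Bolthausen [4]. No result of [3] is used.

The results have some limits. Unlike [3], we always assume Gaussian noise, and for colored noise we obtain only the white noise bound. The method needs partial singular value decompositions. The bounds hold for sufficiently small noise, and we make no claim about numerical performance.

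Section 2 describes the method and splits its error into components. Section 3 compares this error with that for the linearized problem. The oracle inequalities are proved in section 4, and section 5 treats the value of $\kappa$ and the lower bound.

## 2. Error decomposition

For a compact operator $A:\mathcal X\to\mathcal Y$, let $|A|:=(A^*A)^{1/2}$, $Q^A_t:=1_{[0,t]}(|A|)$, and $\tilde Q^A_t:=1_{[0,t]}(|A^*|)$. The range of $I-\tilde Q_t^A$ is denoted by $U(A,t)$ and its dimension by $N_A(t)$. We omit the superscript for $A=T$. The metric projection onto a closed convex set $V$ is $P_V$. For a finite family $x=(x_b)$ we write $\|x\|_2:=(\sum_b\|x_b\|^2)^{1/2}$. Finally,

$$\Phi_{\rm app}(t):=\|Q_t\theta\|\le\rho t^{2\mu},\qquad \Phi_{\rm noi}(t):=\frac{\delta+\sigma\sqrt{N(t)+\ell}}{t}.$$

Fix an orthonormal basis $(y_i)$ of $\mathcal Y$, and let $n_0$ be an index with

$$L\operatorname{dist}\big(w,\operatorname{span}\{y_1,\dots,y_{n_0}\}\big)\le(1-\kappa_0)/24. \tag{2.1}$$

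Throughout, $\nu$ is sufficiently small. Unless stated otherwise, the threshold for $\nu$ and the generic constant $C$ depend only on $L,R,\mu,\rho,\kappa_0,\gamma,n_0$. The generic exponents $p,\vartheta>0$ depend only on $\mu$ and $\gamma$.

**The iteration.** Choose a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ near $0$, with $\sum_{b\in\mathbb Z}\chi(x-b)^2=1$. For a block width $\tau\in[1/\ell,1]$ and $b\ge0$ put

$$\chi_b(s):=\chi\big(\tau^{-1}\ln(1/s)-b\big),\qquad \chi_b(0):=0,\qquad r_b:=e^{-\tau(b+1)}.$$

Then $\chi_b$ vanishes outside $(r_b,e^{2\tau}r_b)$, and $\sum_{b\ge0}\chi_b^2=1$ on $(0,1]$. Define

$$R_b(A):=\chi_b(|A|)|A|^{-2}A^*,\qquad\omega_b:=\frac{\delta+3\sigma\sqrt\ell}{r_b},\qquad c_b(A):=\sigma\|R_b(A)\|_{\rm HS}+\omega_b .$$

The operator $R_b(A)$ has finite rank and norm at most $1/r_b$, and $R_b(A)A=\chi_b(|A|)$. James–Stein shrinkage is the map $S_c(z):=(1-c^2/\|z\|^2)_+\,z$, with $S_c(0):=0$.

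For an iterate $\hat a_k$ we write

$$T_k:=F'[\hat a_k],\qquad E_k:=\hat a_k-a^\dagger,\qquad g_k:=u^{\rm obs}-F(\hat a_k)+T_k(\hat a_k-a_0).$$

*Phase I.* Set $\hat a_0:=a_0$, $V_0:=\operatorname{span}\{y_1,\dots,y_{\lceil\ell\rceil}\}$, and $t_k:=e^{-k/\ell}$. For $k=0,1,\dots$ compute

$$D_k:=\dim V_k+N_{T_k}(2t_k),\qquad \nu_k:=\delta+\sigma\sqrt{2D_k+8\ell}.$$

If $L\nu_k>t_k^2/\ell$, set $K:=k$ and pass to Phase II. Otherwise set $V_{k+1}:=V_k+U(T_k,2t_k)$ and

$$\hat a_{k+1}:=\operatorname*{argmin}_{a\in\mathcal B}\Big\{\tfrac12\|a-a_0\|^2+\tfrac12\|a-\hat a_k\|^2+\tfrac1L\big\|P_{V_{k+1}}\big(T_k(a-a_0)-g_k\big)\big\|\Big\}. \tag{2.2}$$

*Phase II.* Let $J$ be the largest integer for which $t_*:=e^{-\tau(J+1)}\ge\ell^2t_K$, and let $M:=\lceil\ell^2\rceil$. For $k=K,\dots,K+M-1$ set

$$\hat a_{k+1}:=P_{\mathcal B}\Big(a_0+\sum_{b=0}^J\chi_b(|T_k|)\,S_{c_b(T_k)}\big(R_b(T_k)g_k\big)\Big). \tag{2.3}$$

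The output is $\hat a:=\hat a_{K+M}$.

The method uses no information on $\mu$, $\rho$, $w$, or the decay of the $s_j$. If $K\ge1$, then $t_{K-1}^2\ge\ell L\nu\ge\nu$. Together with $t_*\ge t_K$, this shows that always $J<K\le\ell^2$. In particular, at most $2\ell^2+1$ steps are performed.

**Shrinkage error.** Write $\mathcal E(x,n,c):=S_c(x+n)-x$ for $x,n\in\mathcal X$ and $c>0$.

**Lemma 2.1.**

(i) *We have $\|\mathcal E(x,n,c)-\mathcal E(x',n',c')\|\le\|x-x'\|+2\|n-n'\|+2|c-c'|$.*

(ii) *If $\|n\|\le c$, then $\|\mathcal E(x,n,c)\|\le\min\{\|x\|,2c\}$.*

(iii) *If $c-2\omega\le\|n\|\le c$ and $|\langle n,x\rangle|\le\omega\|x\|$, then for all $\epsilon\in(0,1]$ and $\lambda\in[0,1]$,*

$$\|\mathcal E(x,n,c)\|^2\le(1+\epsilon)^2\big((1-\lambda)^2\|x\|^2+\lambda^2\bar c^2\big),\qquad\bar c:=c+8\epsilon^{-3/2}\omega .$$

*Proof.* Let $\Psi_c(z):=z-S_c(z)$, so that $\mathcal E=n-\Psi_c(x+n)$. The map $\Psi_c$ is continuous and equals the identity for $\|z\|\le c$. For $\|z\|>c$ it is the inversion $c^2z/\|z\|^2$, whose derivative is $c^2/\|z\|^2$ times a reflection. Hence $\Psi_c$ is nonexpansive. Moreover, $\|\Psi_c(z)\|\le c$, and $\|\partial_c\Psi_c(z)\|\le2$ for $c\ne\|z\|$. This gives (i) and the bound $2c$ in (ii).

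Let $z:=x+n$. If $\|z\|\le c$, then $\mathcal E=-x$. Otherwise, expanding the square yields

$$\|\mathcal E\|^2=\|x\|^2-\big(1-c^2/\|z\|^2\big)\big(\|x\|^2+c^2-\|n\|^2\big).$$

For $\|n\|\le c$ we obtain in both cases

$$\|\mathcal E\|\le\|x\|\min\{1,c/\|z\|\}, \tag{2.4}$$

which completes (ii).

For (iii) assume $x\neq0$, and note that the minimum of the bracket over $\lambda$ is $\|x\|^2\bar c^2/(\|x\|^2+\bar c^2)$. The component of $n$ along $x$ has length at most $\omega$, and the orthogonal component has length in $[c-3\omega,c]$. Therefore $\|z\|\ge Z-4\omega$ with $Z:=(\|x\|^2+c^2)^{1/2}$. If $Z\ge8\omega/\epsilon$, then (2.4) gives $\|\mathcal E\|\le(1+\epsilon)\|x\|c/Z$, which suffices because $c\le\bar c$. Otherwise $\|x\|^2\le\epsilon\bar c^2$, and $\|\mathcal E\|\le\|x\|$ suffices. □

Let $\chi_*$ equal $1$ on $[0,t_*]$ and $\chi_{J+1}$ on $[t_*,\infty)$. This function is smooth and vanishes beyond $3t_*$, and $\chi_*^2+\sum_{b\le J}\chi_b^2=1$ on $[0,1]$. For the linearized problem put

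$$\theta_b:=\chi_b(|T|)\theta\ \ (\text{also for }b=*),\qquad n_b:=R_b(T)(\delta\eta+\sigma\xi),\qquad c_b:=c_b(T),$$

$$G:=\Big(\|\theta_*\|^2+\sum_{b=0}^J\|\mathcal E(\theta_b,n_b,c_b)\|^2\Big)^{1/2}.$$

For step $k$ of Phase II, the corresponding quantities are

$$\theta_b':=\chi_b(|T_k|)\theta,\qquad n_b':=R_b(T_k)(d_k+\delta\eta+\sigma\xi),\qquad c_b':=c_b(T_k).$$

Here $d_k:=F(a^\dagger)-F(\hat a_k)+T_kE_k$ satisfies $\|d_k\|\le L\|E_k\|^2/2$, and $R_b(T_k)g_k=\theta'_b+n'_b$. Before projection, the error in (2.3) equals

$$\sum_{b\le J}\chi_b(|T_k|)\,\mathcal E(\theta_b',n_b',c_b')-\chi_*(|T_k|)\theta_*'.$$

The map $x\mapsto(\chi_b(|T_k|)x)_{b\in\{0,\dots,J,*\}}$ is an isometry, so its adjoint has norm one. Since $P_{\mathcal B}$ is nonexpansive,

$$\|E_{k+1}\|^2\le\|\theta_*'\|^2+\sum_{b=0}^J\|\mathcal E(\theta'_b,n'_b,c'_b)\|^2. \tag{2.5}$$

**Propagated data noise error.** For the analysis, continue the sequence of subspaces through Phase II by

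$$V_{k+1}:=V_k+U(T_k,t_*)+U(T,t_*),$$

and keep it constant afterwards. Both $\hat a_k$ and $V_{k+1}$ depend on $\xi$ only through $P_{V_0}\xi,\dots,P_{V_k}\xi$. Let $\Omega$ be the event on which

$$\|P_{V_k}\xi\|^2\le2\dim V_k+8\ell\qquad\text{for all }k, \tag{2.6a}$$

$$\|n_b\|\le c_b,\quad|\langle n_b,\theta_b\rangle|\le\omega_b\|\theta_b\|\qquad\text{for }0\le b\le\ell^2. \tag{2.6b}$$

If $\xi$ is white noise, we also include $\|n_b\|\ge c_b-2\omega_b$ in (2.6b).

By Theorem A.1, (2.6a) fails with probability at most $\nu^2$. For (2.6b), recall that a $\Lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\Lambda^2$, and deviates from its mean by more than $2\Lambda\sqrt\ell$ with probability at most $2e^{-2\ell}$ [5, Theorems 3.20 and 5.6]. Apply this to $\|R_b(T)\xi\|$ and $\langle R_b(T)\xi,\theta_b\rangle$. The mean of the former is at most $\|R_b(T)\|_{\rm HS}$, and for white noise it is at least $\|R_b(T)\|_{\rm HS}-1/r_b$. Hence $\mathbb P(\Omega^c)\le C\ell^2\nu^2$. As $\hat a\in\mathcal B$,

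$$\mathbf E\big[\|\hat a-a^\dagger\|^2\,1_{\Omega^c}\big]\le C\ell^2\nu^2. \tag{2.7}$$

From $\sum_b\chi_b^2\le1$ and a geometric series we also obtain

$$\Big(\sum_{b:\,r_b\ge t}c_b^2\Big)^{1/2}\le C\tau^{-1/2}\Phi_{\rm noi}(t). \tag{2.8}$$

**Nonlinearity error.** The passage from $T$ to $T_k$ is controlled by two standard perturbation bounds. The first is of Wedin's type [21], and the second is an operator Lipschitz estimate (see [1]).

**Lemma 2.2.** *Let $A,B:\mathcal X\to\mathcal Y$ be compact and $0\le s<t$. Then*

$$\max\big\{\|Q_s^A(I-Q^B_t)\|,\ \|\tilde Q_s^A(I-\tilde Q^B_t)\|\big\}\le\frac{\|A-B\|}{t-s}, \tag{2.9}$$

$$\big\|\chi_b(|A|)A^*-\chi_b(|B|)B^*\big\|\le\frac C\tau\|A-B\|,\qquad\|R_b(A)-R_b(B)\|\le\frac{C}{\tau r_b^2}\|A-B\|. \tag{2.10}$$

*The first bound in (2.10) also holds for $b=*$.*

*Proof.* Call the norms in (2.9) $x$ and $\tilde x$. We have $I-\tilde Q_t^B=B(I-Q_t^B)B'$ with $\|B'\|\le1/t$, and $\tilde Q^A_sA=AQ^A_s$. Hence $t\tilde x\le sx+\|A-B\|$. The same argument for the adjoints gives $tx\le s\tilde x+\|A-B\|$, and (2.9) follows.

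The operators in (2.10) are off-diagonal blocks of $f(\mathbf A)$ and $f(\mathbf B)$, where $\mathbf A=\left(\begin{smallmatrix}0&A^*\\A&0\end{smallmatrix}\right)$ and $f(s)=s\chi_b(|s|)$ or $f(s)=\chi_b(|s|)/s$. Fourier inversion, the bound $\|e^{iy\mathbf A}-e^{iy\mathbf B}\|\le|y|\,\|A-B\|$, and the Cauchy–Schwarz inequality give

$$\|f(\mathbf A)-f(\mathbf B)\|\le C\|\widehat{f'}\|_{L^1}\|A-B\|\le C\big(\|f'\|_{L^2}\|f''\|_{L^2}\big)^{1/2}\|A-B\|.$$

For the first choice of $f$ we have $\|f'\|_{L^2}^2\le Cr_b/\tau$ and $\|f''\|_{L^2}^2\le C/(\tau^3r_b)$, with $t_*$ in place of $r_b$ if $b=*$. For the second choice both bounds are multiplied by $r_b^{-4}$. □

## 3. Comparison with the linearized problem

The quantity $G$ bounds the error which the shrinkage step would commit for the linearized problem with the unknown operator $T$. The nonlinear iteration loses essentially only the factor $(1-\kappa)^{-1}$ against it.

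**Theorem 3.1.** *Assume (1.2) and (1.3), and let $\tau\in[1/\ell,1]$. For sufficiently small $\nu$, on the event $\Omega$,*

$$\|\hat a-a^\dagger\|\le\frac{1+C/\ell}{1-\kappa(1/\ell)}\,G+\nu\ell^p .$$

*Proof.* We use Lemmas 3.2 and 3.3 below. The number $q:=\kappa(1/\ell)+C/\ell$ in (3.4) is at most $(1+\kappa_0)/2$. Let $c=(c_b)_{b\le J}$. By (2.8) and (3.1),

$$\|c\|_2\le C\ell^{1/2}\nu_{K-1}/t_*\le Ct_*/\ell^4 .$$

Lemma 2.1(ii) gives $G\le2\|c\|_2+\Phi_{\rm app}(3t_*)$. With (3.2), it follows that

$$L\big(G+2\|c\|_2\big)\le(1-q)\,t_*/\ell .$$

Since $L\|E_K\|\le t_K\le t_*/\ell$, induction using (3.4) shows that $L\|E_k\|\le t_*/\ell$ throughout Phase II. Thus (3.4) holds at every step, and

$$\|\hat a-a^\dagger\|\le\frac{G+\nu\ell^p}{1-q}+2Rq^M .$$

The last term is at most $\nu$ because $M\ge\ell^2$. Increasing $p$ gives the assertion. □

We now supply the two lemmas, one for each phase.

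**Lemma 3.2.** *On $\Omega$ we have $L\|E_k\|\le t_k$ for $k\le K$. Moreover, $K\ge1$, $J\ge0$, and*

$$t_*\le\nu^\vartheta,\qquad N(t_*/2)\le D_{K-1},\qquad L\nu_{K-1}\le Ct_*^2/\ell^5, \tag{3.1}$$

$$\Phi_{\rm app}(3t_*)\le\nu^\vartheta\min\{t_*,\Phi_{\rm noi}(3t_*)\}. \tag{3.2}$$

*Proof.* Initially $L\|E_0\|\le L\|w\|<1=t_0$. Suppose that $k<K$ and $L\|E_k\|\le t_k$, and write $P:=P_{V_{k+1}}$. Then

$$\|P(\delta\eta+\sigma\xi)\|\le\nu_k,\qquad\|(I-P)T\|\le\|(I-P)T_k\|+t_k\le3t_k .$$

Let $f$ be the functional in (2.2). Strong convexity and the bound on the Taylor remainder give

$$f(\hat a_{k+1})+\|E_{k+1}\|^2\le f(a^\dagger)\le\tfrac12\|\theta\|^2+\|E_k\|^2+\nu_k/L .$$

Put $z:=F(\hat a_k)+T_k(\hat a_{k+1}-\hat a_k)-F(a^\dagger)$ and $Z:=\|E_{k+1}\|^2+\|\hat a_{k+1}-\hat a_k\|^2$. Since $\theta=T^*w$,

$$f(\hat a_{k+1})\ge\tfrac12\|\theta\|^2+\langle w,TE_{k+1}\rangle+\tfrac12Z+(\|Pz\|-\nu_k)/L .$$

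Expanding $F(\hat a_{k+1})$ at $\hat a_k$ and at $a^\dagger$ shows that $\|z-TE_{k+1}\|\le LZ/2$. Splitting $w=Pw+(I-P)w$, we obtain

$$\langle w,TE_{k+1}\rangle\ge-\|w\|\,\|Pz\|-\tfrac{\kappa_0}2Z-3t_k\|(I-P)w\|\,\|E_{k+1}\| .$$

As $\|w\|\le1/L$, these three inequalities imply

$$\tfrac{3-\kappa_0}2\|E_{k+1}\|^2\le\|E_k\|^2+2\nu_k/L+3t_k\|(I-P)w\|\,\|E_{k+1}\| .$$

Let $x:=L\|E_{k+1}\|/t_k$. For $\ell\ge n_0$, condition (2.1), $L\nu_k\le t_k^2/\ell$, and $2x\le1+x^2$ yield

$$\Big(1+\frac{7(1-\kappa_0)}{16}\Big)x^2\le1+\frac{1-\kappa_0}{16}+\frac2\ell .$$

For large $\ell$ this forces $x\le e^{-1/\ell}$, which completes the induction.

Singular values are 1-Lipschitz in the operator norm, so $N(3t_k)\le N_{T_k}(2t_k)\le N(t_k)$ for $k\le K$. Hence $D_K\le\lceil\ell\rceil+(K+1)N(t_K)$, and the definition of $K$ gives

$$t_K^2<\ell L\nu_K\le C\ell^2\big(\delta+\sigma\sqrt{N(t_K)+1}\big). \tag{3.3}$$

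By (1.3c) and $N(1)=0$ we have $N(t_K)+1\le(2/t_K)^\gamma$. Thus $t_K^{2+\gamma/2}\le C\ell^2\nu$. Since $\ell^2t_K\le t_*\le e\ell^2t_K$, we obtain $t_*\le\nu^\vartheta$, $K\ge1$, and $J\ge0$. The other two claims in (3.1) follow from $t_*/2\ge3t_{K-1}$ and $L\nu_{K-1}\le t_{K-1}^2/\ell$.

Condition (1.3c) also gives $N(t_K)+1\le C\ell^{2\gamma}(N(3t_*)+1)$. Inserting this in (3.3) shows that $t_*\le\ell^p\Phi_{\rm noi}(3t_*)$. Finally, $\Phi_{\rm app}(3t_*)\le Ct_*\nu^{\vartheta(2\mu-1)}$, and (3.2) follows with a smaller $\vartheta$. □

**Lemma 3.3.** *Let $K\le k<K+M$. On $\Omega$, if $L\|E_i\|\le t_*/\ell$ for $K\le i\le k$, then*

$$\|E_{k+1}\|\le G+\min\{2\|c\|_2,\ \nu\ell^p\}+\big(\kappa(1/\ell)+C/\ell\big)\|E_k\| . \tag{3.4}$$

*Proof.* Write $A:=T_k$ and $\Delta:=A-T$.

We begin with the noise and the thresholds. For $K\le i\le k$ we have $N_{T_i}(t_*)\le N(t_*/2)\le D_{K-1}$. Therefore $\dim V_{k+1}\le(M+2)D_{K-1}$, and (2.6a) gives $\|\delta\eta+\sigma P_{V_{k+1}}\xi\|\le C\ell\,\nu_{K-1}$.

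For $b\le J$, the operator $R_b(A)-R_b(T)$ vanishes on $V_{k+1}^\perp$ and has rank at most $2D_{K-1}$. Consequently

$$\|n_b'-n_b\|+|c_b'-c_b|\le\|R_b(A)d_k\|+C\ell\,\nu_{K-1}\|R_b(A)-R_b(T)\| .$$

We sum in squares, using (2.10), $\sum_{b\le J}r_b^{-4}\le C/(\tau t_*^4)$, and (3.1). This gives

$$\|n'-n\|_2+\|c'-c\|_2\le C\frac{L\|E_k\|^2}{t_*}+C\ell^{5/2}\frac{L\nu_{K-1}}{t_*^2}\|E_k\|\le\frac C\ell\|E_k\| . \tag{3.5}$$

Next put $t'':=\ell^{-\max\{1,\,3/(2\mu-1)\}}$ and $t':=t''/\ell$. By (3.1), $3t_*\le t'$. Call $b\le J$ *coarse* if $e^{2\tau}r_b>t'$. Call all other indices, including $*$, *fine*. The fine windows are supported in $[0,t']$.

For coarse $b$, Lemma 2.1(ii) gives $\|\mathcal E(\theta_b',n_b,c_b)\|\le2c_b$. By (2.8) and (1.3c),

$$2\Big(\sum_{b\text{ coarse}}c_b^2\Big)^{1/2}\le C\ell^{1/2}\Phi_{\rm noi}(t'/8)\le\nu\ell^p .$$

For fine $b\le J$, Lemma 2.1(i) gives

$$\|\mathcal E(\theta_b',n_b,c_b)\|\le\|\mathcal E(\theta_b,n_b,c_b)\|+\|\theta_b'-\theta_b\|.$$

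In view of (2.5), (3.5), and Lemma 2.1(i), it remains to prove

$$\Big(\sum_{b\text{ fine}}\|\theta_b'-\theta_b\|^2\Big)^{1/2}\le\big(\kappa(1/\ell)+C/\ell\big)\|E_k\| . \tag{3.6}$$

Split $w=w'+w''$ with $w'':=\tilde Q_{t''}w$. By (1.3b), $\|w''\|\le\rho\,(t'')^{2\mu-1}\le\rho\ell^{-3}$. For fine $b$ we have $\chi_b(|T|)T^*w'=0$, so

$$\theta_b'-\theta_b=-\chi_b(|A|)\Delta^*w+\chi_b(|A|)A^*w'+\big(\chi_b(|A|)A^*-\chi_b(|T|)T^*\big)w'' .$$

We estimate the norms $\|\cdot\|_2$ of these three families over the fine indices. By (2.9) and (1.5), the first is at most

$$\|Q^A_{t'}\Delta^*w\|\le\|Q_{t''}\Delta^*w\|+\frac{\|\Delta\|^2\|w\|}{t''-t'}\le\big(\kappa(1/\ell)+1/\ell\big)\|E_k\| .$$

Here we used $t''\le1/\ell$, $\|E_k\|\le1/\ell$, and $\|\Delta\|\le t_*/\ell$. Again by (2.9), the second is at most

$$\|Q^A_{t'}A^*w'\|\le t'\|\tilde Q^A_{t'}w'\|\le\frac{t'\|\Delta\|\,\|w\|}{t''-t'}\le\frac{\|E_k\|}{\ell-1}.$$

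There are at most $\ell^2+1$ indices, so by (2.10) the third is at most $C\ell\tau^{-1}\|\Delta\|\,\|w''\|\le C\|E_k\|/\ell$. This proves (3.6). □

## 4. Adaptation and oracle inequalities

By Theorem 3.1 and (2.7), it suffices to bound $G$ on $\Omega$ by a deterministic quantity.

**General noise model.** For order optimality, blocks of fixed width are enough.

**Theorem 4.1.** *Assume (1.2) and (1.3), and let $\tau=1$. For sufficiently small $\nu$,*

$$\big(\mathbf E\|\hat a-a^\dagger\|^2\big)^{1/2}\le C\inf_{0<t\le1}\big(\Phi_{\rm app}(t)+\Phi_{\rm noi}(t)\big)+\nu\ell^p .$$

*Proof.* Let $t\ge3t_*$, and apply Lemma 2.1(ii). The index $*$ and the blocks with $e^2r_b\le t$ contribute at most $\Phi_{\rm app}(t)^2$ to $G^2$. By (2.8) and (1.3c), the other blocks contribute at most $C\Phi_{\rm noi}(t/8)^2\le C\Phi_{\rm noi}(t)^2$.

For $t<3t_*$, the bound just proved at $3t_*$ and (3.2) give $G\le C\Phi_{\rm noi}(3t_*)\le C\Phi_{\rm noi}(t)$. □

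**Corollary 4.2.** *In addition, let $s_j\asymp j^{-\beta}$ with $\beta>0$. For $\delta=0$ and every $\mu>1/2$,*

$$\big(\mathbf E\|\hat a-a^\dagger\|^2\big)^{1/2}=O\big(\sigma^{4\mu\beta/(4\mu\beta+2\beta+1)}\big). \tag{4.1}$$

*For general $\delta$, if $a^\dagger\ne a_0$ and $m\in\mathbb N$, then for sufficiently small $\nu$,*

$$\big(\mathbf E\|\hat a-a^\dagger\|^2\big)^{1/2}\le C\inf_{0<\alpha\le1}\Big(\|r_\alpha(T^*T)\theta\|+\delta\alpha^{-1/2}+\sigma\alpha^{-\frac12-\frac1{4\beta}}\Big). \tag{4.2}$$

*The constants now also depend on $m$ and the bounds for $j^\beta s_j$, and the threshold in (4.2) also on $\|\theta\|$.*

*Proof.* Distinguishing $t\le\ell^{-\beta}$ from $t>\ell^{-\beta}$, we find

$$\Phi_{\rm noi}(t)\le\delta/t+C\sigma t^{-1-1/(2\beta)}+\nu\ell^{\beta+1/2}.$$

Together with $\Phi_{\rm app}(t)\le\rho t^{2\mu}$, this gives (4.1).

For (4.2), use $\Phi_{\rm app}(\sqrt\alpha)\le2^m\|r_\alpha(T^*T)\theta\|$. The bracket in (4.2) is at least $(\alpha/2)^m\|\theta\|+\nu\alpha^{-1/2}$, and hence at least a constant times $\nu^{2m/(2m+1)}$. It therefore absorbs $\nu$ times any fixed power of $\ell$. □

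For white noise and $\beta>1/2$, the function used in [3, (2.9)] is $\varphi_{\rm noi}(\alpha)=C\alpha^{-1/2-1/(4\beta)}$. So (4.2) is (1.4) without the logarithm. The rate (4.1) has no saturation.

*Remark 4.3.* The estimator also yields a stopping rule for any other iteration $\tilde a_0,\dots,\tilde a_n$, such as that of [3]. If $k_*$ minimizes $\|\tilde a_k-\hat a\|$, then

$$\|\tilde a_{k_*}-a^\dagger\|\le\min_k\|\tilde a_k-a^\dagger\|+2\|\hat a-a^\dagger\| .$$

Whenever some stopping index attains (4.1) or (4.2), this data-driven index does so as well.

**White noise.** Narrow blocks give the exact constant.

**Theorem 4.4** (sharp oracle inequality). *Assume (1.2) and (1.3), with white noise and $\delta=0$. Suppose that $j^\beta s_j$ has a finite positive limit for some $\beta>0$, and let $\tau=1/\ell$. There is $p=p(\mu,\gamma,\beta)$ such that for every $\epsilon>0$ and all sufficiently small $\sigma$,*

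$$\big(\mathbf E\|\hat a-a^\dagger\|^2\big)^{1/2}\le\frac{1+\epsilon}{1-\kappa(1/\ell)}\,\mathcal R_\sigma+\sigma\ell^p . \tag{4.3}$$

*The threshold for $\sigma$ depends only on $\epsilon$, the constants listed in section 2, $\beta$, and the limit and speed of convergence of $j^\beta s_j$.*

*Proof.* Let $\epsilon\le1/2$, and let $(\lambda_j)$ be a nonincreasing sequence in $[0,1]$ with $\mathcal R_\sigma(\lambda)<\infty$. Then $\lambda_j\to0$. Put $j(b):=N(e^{2\tau}r_b)+1$ and $\bar c_b:=c_b+8\epsilon^{-3/2}\omega_b$. On $\Omega$, Lemma 2.1(iii) gives

$$G^2\le\|\theta_*\|^2+(1+\epsilon)^2\sum_{b\le J}\Big((1-\lambda_{j(b)})^2\|\theta_b\|^2+\lambda_{j(b)}^2\bar c_b^2\Big). \tag{4.4}$$

If $\chi_b(s_j)\ne0$, then $j\ge j(b)$. Hence

$$\sum_{b\le J}(1-\lambda_{j(b)})^2\|\theta_b\|^2\le\sum_j\big(1-\chi_*(s_j)^2\big)(1-\lambda_j)^2\langle\theta,\varphi_j\rangle^2 . \tag{4.5}$$

For the variance, set $\pi_n:=\lambda_n^2-\lambda_{n+1}^2\ge0$ and $W_n:=\sum_{j\le n}s_j^{-2}$. Then $\sum_n\pi_n\le1$ and $\sum_n\pi_nW_n=\sum_j\lambda_j^2s_j^{-2}$. Since $j(b)\le n$ is equivalent to $r_b\ge e^{-2\tau}s_n$,

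$$\sum_{b\le J}\lambda_{j(b)}^2\bar c_b^2\le\sum_n\pi_nZ_n,\qquad Z_n:=\sum_{b:\,r_b\ge e^{-2\tau}s_n}\bar c_b^2 .$$

We have $\bar c_b^2\le(1+\epsilon)\sigma^2\|R_b(T)\|_{\rm HS}^2+C_\epsilon\sigma^2\ell\,r_b^{-2}$, and therefore

$$Z_n\le(1+\epsilon)\sigma^2W_{N(e^{-2\tau}s_n)}+C_\epsilon\sigma^2\ell^2s_n^{-2}.$$

The assumption on the singular values implies $W_n\sim ns_n^{-2}/(2\beta+1)$. It also implies $N(e^{-2\tau}s_n)/n\to1$ as $\sigma\to0$, uniformly in $n\ge\ell^3$. Thus $Z_n\le(1+2\epsilon)\sigma^2W_n$ for $n\ge\ell^3$. For smaller $n$, monotonicity gives $Z_n\le2\sigma^2W_{\lceil\ell^3\rceil}\le\sigma^2\ell^{2p}$. Altogether,

$$\sum_{b\le J}\lambda_{j(b)}^2\bar c_b^2\le(1+2\epsilon)\sigma^2\sum_j\lambda_j^2s_j^{-2}+\sigma^2\ell^{2p}. \tag{4.6}$$

It remains to treat $\theta_*$. Let $n_*:=N(3t_*)$. By (3.1) we have $n_*\ge\ell$, so $\Phi_{\rm noi}(3t_*)^2\le C\sigma^2W_{n_*}$. If $\lambda_{n_*}>\epsilon$, then (3.2) yields

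$$\|\theta_*\|^2\le C\sigma^{2\vartheta}\sigma^2W_{n_*}\le C\sigma^{2\vartheta}\epsilon^{-2}\mathcal R_\sigma(\lambda)^2\le\epsilon\,\mathcal R_\sigma(\lambda)^2 .$$

If $\lambda_{n_*}\le\epsilon$, we use that $\chi_*(s_j)\neq0$ implies $j>n_*$, and obtain

$$\|\theta_*\|^2\le(1-\epsilon)^{-2}\sum_j\chi_*(s_j)^2(1-\lambda_j)^2\langle\theta,\varphi_j\rangle^2 .$$

In either case, (4.4)–(4.6) give $G^2\le(1+C\epsilon)\mathcal R_\sigma(\lambda)^2+C\sigma^2\ell^{2p}$, with a threshold for $\sigma$ that does not depend on $\lambda$. Take the infimum over $\lambda$, apply Theorem 3.1 and (2.7), and adjust $\epsilon$ and $p$. □

*Remark 4.5.* Consider the linear problem with operator $T$ on the ellipsoid $\{(T^*T)^\mu\tilde w:\|\tilde w\|\le\rho\}$. By Pinsker's theorem [17], its minimax risk among all estimators is attained asymptotically by nonincreasing weights. This risk is polynomially larger than $\sigma^2$. Hence the right-hand side of (4.3) is at most $(1+\epsilon+o(1))/(1-\kappa(1/\ell))$ times the minimax root mean square error of the linearized problem.

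## 5. The value and the optimality of the constant

**Weakly continuous operators.** For twice differentiable operators, $\kappa$ is controlled by the noncompact part of a Hessian.

**Proposition 5.1.** *Assume (1.3). Let $T$ be injective and $F'$ be Fréchet differentiable at $a^\dagger$. Let $H$ be the Hessian of $f:=\langle w,F(\cdot)\rangle$ at $a^\dagger$. Then $\kappa$ is at most the distance of $H$ from the compact operators. If $F$ is also weakly sequentially continuous on a ball around $a^\dagger$, then $\kappa=0$, so the leading constant in (1.6) is one.*

*Proof.* We have $(F'[a]-T)^*w=H(a-a^\dagger)+o(\|a-a^\dagger\|)$, so $\kappa\le\lim_{t\to0}\|Q_tH\|$. Injectivity gives $Q_t\to0$ strongly. Hence $\|Q_tH'\|\to0$ for every compact $H'$, and $\kappa\le\|H-H'\|$.

Now let $F$ be weakly sequentially continuous, and let $(h_n)$ be a weakly null sequence of unit vectors. Uniformly in $n$,

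$$f(a^\dagger+sh_n)-f(a^\dagger)=s\langle\theta,h_n\rangle+\tfrac12s^2\langle Hh_n,h_n\rangle+o(s^2).$$

Letting first $n\to\infty$ and then $s\to0$ shows that $\langle Hh_n,h_n\rangle\to0$. By Weyl's criterion, the self-adjoint operator $H$ has essential spectrum $\{0\}$, so it is compact. □

**A lower bound.** Without compactness of the Hessian, the loss in (1.6) can be unavoidable.

**Theorem 5.2.** *Let $\kappa\in[0,1)$. There are an operator $F$ and a family of solutions with the following properties. Each solution satisfies the assumptions of Theorem 4.4 with $\mu=\beta=1$ and $\kappa(t)\equiv\kappa$. For every family of estimators $(\tilde a_\sigma)_{\sigma>0}$, one of these solutions $a^\dagger$ satisfies*

$$\limsup_{\sigma\to0}\frac{\big(\mathbf E\|\tilde a_\sigma-a^\dagger\|^2\big)^{1/2}}{\mathcal R_\sigma+\sigma\ell^p}\ge\frac1{1-\kappa}\qquad\text{for every }p .$$

*Proof.* Let $\mathcal H$ be a Hilbert space with orthonormal basis $(\mathbf e_j)$, and define $\Sigma\mathbf e_j:=\mathbf e_j/j$. On $\mathcal X=\mathcal Y=\mathbb R\oplus\mathcal H$ put

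$$F(x,h):=\big(x+\tfrac12\|h\|^2,\ \Sigma h\big),\qquad a_0:=0,\quad R:=2,\quad L:=1 .$$

Dividing $F$ and $\sigma$ by $3$ gives the normalization in (1.3a). This does not change $L\|w\|$, $\kappa$, or any risk, so we work with the unscaled operator. Let $j_i:=2^{5^i}$, and consider

$$a^\dagger=(\kappa,h),\qquad h=\sum_{i\ge1}\varsigma_i\,j_i^{-3}\mathbf e_{j_i},\qquad\varsigma_i\in\{-1,1\}.$$

We first check the assumptions. The operator $T$ is a rank-one perturbation of $1\oplus\Sigma$, so $js_j\to1$. Its adjoint is $T^*(x',h')=(x',\,x'h+\Sigma h')$. Therefore

$$w=\big(\kappa,(1-\kappa)\Sigma^{-1}h\big),\qquad\|w\|^2<\kappa^2+(1-\kappa)^2\le1 .$$

Since $h\in\operatorname{ran}\Sigma^2$, we have $w\in\operatorname{ran}T$, which gives $\mu=1$. Moreover, $(F'[a^\dagger+(x',h')]-T)^*w=(0,\kappa h')$. The range of $Q_t$ has finite codimension and so meets $\{0\}\oplus\mathcal H$ nontrivially. Hence $\kappa(t)\equiv\kappa$.

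Next we bound the oracle risk at $\sigma_i:=j_i^{-7/2}$. Let $h^{(i)}$ be the sum of the first $i-1$ terms of $h$, and put

$$B:=F'[(\kappa,h^{(i)})],\qquad w^{(i)}:=\big(\kappa,(1-\kappa)\Sigma^{-1}h^{(i)}\big).$$

Then $\|T-B\|=\|h-h^{(i)}\|=(1+o(1))j_i^{-3}$ and

$$\theta=T^*w^{(i)}+\big(0,(1-\kappa)(h-h^{(i)})\big).$$

The space $\mathbb R\oplus\operatorname{span}\{\mathbf e_j:j\le j_{i-1}\}$ contains $w^{(i)}$ and reduces $B$. On it, the inverse of $B$ has norm at most $3j_{i-1}$. Thus $w^{(i)}\in U(B,t)$ for $t:=1/(4j_{i-1})$. With $s:=j_i^{-1/4}$ we have $s/t\to0$, and (2.9) gives

$$\|Q_sT^*w^{(i)}\|\le s\|\tilde Q_sw^{(i)}\|\le\frac{s}{t-s}\|T-B\|=o(j_i^{-3}).$$

Spectral cut-off at $s$ has variance at most $C\sigma_i^2s^{-3}=o(j_i^{-6})$. Consequently, for every choice of signs and every $p$,

$$\mathcal R_{\sigma_i}+\sigma_i\ln^p(1/\sigma_i)\le(1-\kappa+o(1))\,j_i^{-3}. \tag{5.1}$$

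Finally we bound the risk of $\tilde a_{\sigma_i}$ from below. Let $\tilde\varsigma_i$ be $j_i^3$ times its $\mathbf e_{j_i}$-coefficient, clipped to $[-1,1]$. Then

$$j_i^6\,\mathbf E\|\tilde a_{\sigma_i}-a^\dagger\|^2\ge\psi_i(\varsigma):=\mathbf E(\tilde\varsigma_i-\varsigma_i)^2\in[0,4].$$

Changing $\varsigma_i$ leaves $\|h\|$ unchanged and moves $F(a^\dagger)$ by $2j_i^{-4}$. At level $\sigma_i$, the two distributions of the data therefore have total variation distance at most $j_i^{-1/2}$. Since $(y-1)^2+(y+1)^2\ge2$, the average of $\psi_i$ over independent uniform signs is at least $1-j_i^{-1/2}$. By the reverse Fatou lemma, some sign sequence satisfies $\limsup_i\psi_i(\varsigma)\ge1$. Comparison with (5.1) completes the proof. □

Theorem 5.2 is a worst-case statement for each value of $\kappa$. We do not claim that every operator with $\kappa>0$ forces the full loss.

## Appendix. Exponential inequality for adaptively chosen subspaces

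For a random vector $v$, the expression $\langle\xi,v\rangle$ means the limit in probability of $\sum_{i\le n}\langle\xi,y_i\rangle\langle v,y_i\rangle$. The proof below shows that this limit exists for all vectors used by the method.

**Theorem A.1.** *Let $\xi$ be as in (1.2), and let $V_0\subset V_1\subset\cdots$ be finite-dimensional subspaces of $\mathcal Y$. Suppose that $V_0$ is deterministic and that $V_{k+1}$ is a measurable function of $P_{V_0}\xi,\dots,P_{V_k}\xi$. Then for all $x>0$,*

$$\mathbb P\big(\|P_{V_k}\xi\|^2>2\dim V_k+4x\ \text{ for some }k\big)\le e^{-x}.$$

*Proof.* We may assume that $\xi=\Gamma\zeta$, with $\Gamma:=\mathbf{Cov}_\xi^{1/2}$ and white noise $\zeta$. Put $W_k:=\Gamma V_k$, and let $\mathcal F_k$ be generated by $P_{W_0}\zeta,\dots,P_{W_k}\zeta$.

We show by induction that $P_{V_k}\xi=P_{V_k}\Gamma P_{W_k}\zeta$ and that, given $\mathcal F_k$, the process $\zeta$ is distributed as $P_{W_k}\zeta+(I-P_{W_k})\zeta'$ with an independent white noise $\zeta'$. For $k=0$ this is the independence of orthogonal Gaussian components.

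If the claim holds up to $k$, then $V_{k+1}$ and $W_{k+1}$ are $\mathcal F_k$-measurable. They are thus fixed under the conditional law, which is Gaussian with mean in $\mathcal Y$ and bounded covariance. So the limits defining $P_{V_{k+1}}\xi$ and $P_{W_{k+1}}\zeta$ exist and satisfy the stated identity. The component of $\zeta$ in $W_{k+1}\ominus W_k$ is conditionally standard Gaussian and independent of the component in $W_{k+1}^\perp$. This proves the claim for $k+1$.

A standard normal variable $Y$ satisfies $\mathbf E\exp(Y^2/4)=\sqrt2$. Hence

$$2^{-\dim W_k/2}\exp\big(\|P_{W_k}\zeta\|^2/4\big)$$

is a nonnegative martingale with mean one. By the maximal inequality, it stays below $e^x$ with probability at least $1-e^{-x}$. On that event,

$$\|P_{V_k}\xi\|^2\le\|P_{W_k}\zeta\|^2\le(2\ln2)\dim V_k+4x$$

for all $k$. □
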